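# A Short Proof of Costate Convergence in Direct Shooting under a Uniform Rank Condition

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The completeness theorem of Zhang and Huang says that the states and costates of the direct shooting method converge when the control converges uniformly and the terminal time converges. Their proof treats the inverse of a Gram matrix as bounded. We give a short proof under a uniform rank condition implied by that bound, for Bolza problems with terminal equality constraints and optimality conditions in normal form. The terminal time may be free and the parameterization may be nonlinear. We integrate the first variation of the shooting problem by parts against the optimal costate. This gives one identity for the multiplier error, and the Gronwall-Bellman inequality does the rest. Continuously differentiable data, with Lipschitz dynamics and a Lipschitz optimal control, suffice for convergence. Lipschitz derivatives give linear error bounds. An example shows that the uniformity of the rank condition cannot be omitted.**

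## I. INTRODUCTION

An Optimal Control Problem (OCP) can be solved numerically through its optimality conditions, or by replacing it with a Nonlinear Programming (NLP) problem. The direct shooting method takes the second route. It restricts the control to a finite-parameter family and obtains the state by integration. No costate appears among its unknowns, but one can be recovered by integrating the adjoint equation backward from the terminal multiplier of the NLP. The method is called complete if this costate converges together with the state.

Several earlier studies bear on this question. Sirisena and Chou [2] derived error bounds for control parameterization with a free endpoint. Enright and Conway [3] used the backward integration just described in direct transcription. Ross [4] proved a first-order equivalence between direct shooting and an indirect method, for a fixed horizon and a free endpoint. Dontchev *et al.* [5] proved Lipschitz stability for problems with endpoint constraints, under controllability and coercivity. Recently, Cichella *et al.* [6] studied costate convergence for a Bernstein discretization of both state and control.

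The result considered here is Theorem 4 of Zhang and Huang [1]. It allows terminal constraints and a free terminal time, and it needs no second-order condition. Its difficult part is the convergence of the terminal multiplier. The proof in Ref. [1], the only one known to us, represents the two multipliers by transition matrices and Gram matrices. It compares these representations through weighted projections in a function space, and then perturbs a linear system under a Lipschitz assumption on a projected functional. One could also treat the OCP as an NLP in a function space. That route requires a fixed time interval and a comparison of the reduced gradients at two different controls.

Our proof needs neither comparison. We linearize only along the computed trajectory, and integrate by parts against the *optimal* costate. The four coefficients that appear are the four optimality conditions of the OCP, evaluated at nearby points, so they are small by continuity. One test direction then bounds the multiplier error, and two of the same coefficients bound the costate error.

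The ingredients are classical. The integration by parts is the usual derivation of the first variation [7]. Using the optimal costate along another trajectory is familiar from sufficiency proofs such as Mangasarian's [8]. The choice of test direction is the inf-sup argument of Brezzi [9]; see Gill and Murray [10] for multiplier estimates in finite dimensions. Our contribution is their combination into a short proof of this theorem.

Two statements in Ref. [1] need qualification. First, its Theorem 4 does not list a uniform rank condition, although its proof uses one. We state the condition and show that the theorem is false without it. Second, its Theorem 5 adds that the controls converge along growing families that capture the optimal control. We prove this when some family contains the optimal control, which is the case argued in Ref. [1]. We show that it can fail when the families only approximate that control.

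As in Ref. [1], an optimal solution with its costate is assumed to exist, and differential equations are integrated exactly. Section II gives the preliminaries, Section III describes the shooting solution, and Section IV proves the theorem. Section V contains the two counterexamples.

## II. PRELIMINARIES

### *A. The Gronwall-Bellman inequality*

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. The subscripts $x,u,t,p,\theta$ denote derivatives.

**Lemma 1**: *Let $y$ be absolutely continuous on an interval of length $T$, with $|\dot y|\le \ell|y|+\beta(t)$ almost everywhere, where $\ell\ge0$ is constant and $\beta\ge0$ is integrable. Then, for any point $t_1$ of the interval,*

$$\|y\|_\infty\le e^{\ell T}\Big(|y(t_1)|+\int\beta\,\mathrm dt\Big).$$

*Proof*. For $t\ge t_1$, the derivative of $e^{-\ell(t-t_1)}|y(t)|$ is at most $\beta$ almost everywhere. Integrate this inequality, and reverse time for $t\le t_1$. ■

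### *B. OCP definition*

**Problem 1**: Choose the control $u$ and the terminal time $t_f$ to minimize

$$J=\varphi(x(t_f),t_f)+\int_{t_0}^{t_f}L(x,u,t)\,\mathrm dt$$

subject to

$$\dot x=f(x,u,t),\qquad x(t_0)=x_0,\qquad g(x(t_f),t_f)=0. \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $g$ takes values in $\mathbb R^q$. The functions $f,L,\varphi,g$ are continuously differentiable, and $f$ is Lipschitz in $(x,u)$. The control ranges over a class of piecewise continuous functions that includes the parameterized controls used below.

A hat marks the optimal solution, its costate $\hat\lambda$ and its terminal multiplier $\hat\pi$. We assume that $\hat u$ is Lipschitz. All these regularity conditions follow from those of Problem 1 in Ref. [1].

To compare solutions with different terminal times, continue $\hat u$ as a Lipschitz function to $I=[t_0,\hat t_f+1]$. Continue $\hat x$ and $\hat\lambda$ by the state and adjoint equations. The curve $\hat z(t)=(\hat x(t),\hat u(t),t)$ is then Lipschitz on $I$.

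### *C. The optimality conditions*

Put $E=\varphi+\hat\pi^{\mathrm T}g$, and define four functions of $z=(x,u,t)$:

$$\begin{aligned}
R_1&=L_x+f_x^{\mathrm T}\hat\lambda(t)+\dot{\hat\lambda}(t), &\qquad R_2&=L_u+f_u^{\mathrm T}\hat\lambda(t),\\
R_3&=E_x-\hat\lambda(t), & R_4&=L+E_x^{\mathrm T}f+E_t .
\end{aligned} \tag{2}$$

To say that $\hat\lambda$ and $\hat\pi$ are the optimal costate and multiplier means that the classical conditions [7] hold in normal form:

$$R_1=0,\ R_2=0\ \text{ at }\hat z(t)\ \text{ for } t_0\le t\le\hat t_f;\qquad R_3=0,\ R_4=0\ \text{ at }\hat z(\hat t_f). \tag{3}$$

The functions $R_i$ are continuous. If the first derivatives of $f,L,\varphi,g$ are locally Lipschitz, then $\dot{\hat\lambda}=-L_x(\hat z)-f_x(\hat z)^{\mathrm T}\hat\lambda$ is Lipschitz on $I$, and the $R_i$ are locally Lipschitz too.

## III. THE DIRECT SHOOTING SOLUTION

### *A. The NLP and its costate*

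Let $u(t;\theta)$ be a parameterization with $\theta=(p,t_f)\in\mathbb R^{s+1}$, where $u$ and $u_\theta$ are piecewise continuous in $t$. It may be nonlinear in $\theta$. It may be independent of $t_f$ or depend on it, which gives Forms 1 and 2 of Ref. [1].

**Problem 2**: With $x$ obtained by integrating the dynamics under $u(t;\theta)$, minimize $J(\theta)$ subject to $G(\theta):=g(x(t_f),t_f)=0$.

For a direction $d\in\mathbb R^{s+1}$, let $\tau$ be its last component and put $v=u_\theta d$. Let $\eta$ solve

$$\dot\eta=f_x\eta+f_uv,\qquad \eta(t_0)=0. \tag{4}$$

The first variations in this direction are

$$\begin{aligned}
J_\theta d&=\int_{t_0}^{t_f}(L_x^{\mathrm T}\eta+L_u^{\mathrm T}v)\,\mathrm dt+\big[\varphi_x^{\mathrm T}\eta+(L+\varphi_x^{\mathrm T}f+\varphi_t)\tau\big]_{t_f},\\
G_\theta d&=\big[g_x\eta+(g_xf+g_t)\tau\big]_{t_f}.
\end{aligned} \tag{5}$$

These are the chain-rule expressions used in Ref. [1], and we take them as the definitions of $J_\theta$ and $G_\theta$. A *shooting solution*, marked by a tilde, is a feasible point $\tilde\theta$ with a multiplier $\tilde\pi$ such that

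$$J_\theta+\tilde\pi^{\mathrm T}G_\theta=0. \tag{6}$$

Its costate is the solution of

$$\dot{\tilde\lambda}=-L_x-f_x^{\mathrm T}\tilde\lambda,\qquad \tilde\lambda(\tilde t_f)=\varphi_x+g_x^{\mathrm T}\tilde\pi. \tag{7}$$

From now on, coefficients are evaluated along $\tilde z(t)=(\tilde x(t),\tilde u(t),t)$ unless another argument is shown.

### *B. The rank condition*

**Assumption 1**: The matrix $G_\theta$ has rank $q$ at the shooting solution.

This is Assumption 2 of Ref. [1]. To measure it, put

$$N(d)=\int_{t_0}^{\tilde t_f}|v|\,\mathrm dt+|\tau|,$$

and let $\rho$ be the least number such that

$$\text{every } b\in\mathbb R^q \text{ equals } G_\theta d \text{ for some } d \text{ with } N(d)\le\rho|b|. \tag{8}$$

Thus $\rho$ is the effort needed to move the terminal constraint by one unit within the parameterization. It is finite by Assumption 1. A sequence of shooting solutions satisfies the *uniform rank condition* if $\rho$ stays bounded.

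**Remark 1**: Ref. [1] measures the rank by $\sigma=\sigma_{\max}(M^{-1})$, where $M=G_\theta W^{-1}G_\theta^{\mathrm T}$ and the positive-definite matrix $W$ is given by

$$d^{\mathrm T}Wd=\int_{t_0}^{\tilde t_f}v^{\mathrm T}K^{-1}v\,\mathrm dt+\tau^2/k_{t_f}.$$

Here $K$ is a positive-definite gain matrix and $k_{t_f}>0$ is a scalar gain. Let $\kappa$ be an upper bound for both. The direction

$$d=W^{-1}G_\theta^{\mathrm T}M^{-1}b \tag{9}$$

satisfies $G_\theta d=b$ and $d^{\mathrm T}Wd=b^{\mathrm T}M^{-1}b$. The Cauchy-Schwarz inequality therefore gives

$$\rho^2\le\kappa\,(\tilde t_f-t_0+1)\,\sigma. \tag{10}$$

The error constants (152) and (153) of Ref. [1] are proportional to $\sigma$, and the last step of the proof there treats them as bounded. By Eq. (10), a bound on $\sigma$ implies our uniform rank condition.

## IV. CONVERGENCE OF THE COSTATE MAPPING

### *A. The convergence theorem*

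Write $\Delta x=\tilde x-\hat x$, and similarly for the other quantities. Supremum norms are taken over $[t_0,\max(\tilde t_f,\hat t_f)]$. If $\tilde t_f<\hat t_f$, continue $\tilde u$ in any piecewise continuous way, for instance by $\hat u$, and continue $\tilde x$ and $\tilde\lambda$ by their equations. Put

$$\delta=\|\Delta u\|_\infty+|\Delta t_f|.$$

The letter $C$ denotes constants that depend only on Problem 1 and its continued optimal solution. They do not depend on the parameterization.

**Theorem 1**: *In the setting of Section II, there is a function $\omega$, independent of the parameterization, with $\omega(\delta)\to\omega(0)=0$ as $\delta\to0$, such that every shooting solution with $\delta\le1$ that satisfies Assumption 1 obeys*

$$\|\Delta x\|_\infty+|\Delta J|\le C\delta,\qquad |\Delta\pi|\le C\rho\,\omega(\delta),\qquad \|\Delta\lambda\|_\infty\le C(1+\rho)\,\omega(\delta). \tag{11}$$

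*If the first derivatives of $f,L,\varphi,g$ are locally Lipschitz, then $\omega(\delta)\le C\delta$.*

*In particular, suppose that $\tilde u\to\hat u$ uniformly and $\tilde t_f\to\hat t_f$ along a sequence that satisfies the uniform rank condition. Then $\tilde x\to\hat x$ and $\tilde\lambda\to\hat\lambda$ uniformly, $\tilde\pi\to\hat\pi$, and $\tilde J\to\hat J$. The parameterization may change along the sequence.*

*Proof*. Since $f$ is Lipschitz, Lemma 1 gives $\|\Delta x\|_\infty\le C\delta$. Since $\hat z$ is Lipschitz, there is then a constant $C_0$ with

$$|\tilde z(t)-\hat z(\min(t,\hat t_f))|\le C_0\delta,\qquad |\tilde z(\tilde t_f)-\hat z(\hat t_f)|\le C_0\delta. \tag{12}$$

All these points lie in a fixed compact convex subset of $\mathbb R^n\times\mathbb R^m\times I$. The data and their first derivatives are bounded there, so $|\Delta J|\le C\delta$. Let $\omega(\delta)$ be the largest change of any $R_i$ between two points of this set at distance at most $C_0\delta$. It has the stated properties by Section II.C. Equations (3) and (12) give

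$$|R_1|,|R_2|\le\omega(\delta)\ \text{ along }\tilde z,\qquad |R_3|,|R_4|\le\omega(\delta)\ \text{ at }\tilde z(\tilde t_f). \tag{13}$$

Now consider the multiplier. By Eq. (6), $-\Delta\pi^{\mathrm T}G_\theta d=J_\theta d+\hat\pi^{\mathrm T}G_\theta d$. Insert Eq. (5) on the right, and add

$$0=\int_{t_0}^{\tilde t_f}\Big(\dot{\hat\lambda}^{\mathrm T}\eta+\hat\lambda^{\mathrm T}(f_x\eta+f_uv)\Big)\mathrm dt-\big[\hat\lambda^{\mathrm T}\eta\big]_{\tilde t_f},$$

which holds by Eq. (4). The result is

$$-\Delta\pi^{\mathrm T}G_\theta d=\int_{t_0}^{\tilde t_f}(R_1^{\mathrm T}\eta+R_2^{\mathrm T}v)\,\mathrm dt+\big[R_3^{\mathrm T}\eta+R_4\tau\big]_{\tilde t_f}. \tag{14}$$

Lemma 1 gives $|\eta|\le CN(d)$ on $[t_0,\tilde t_f]$, so the right side is at most $C\omega(\delta)N(d)$ in absolute value. Choose $d$ from Eq. (8) with $b=\Delta\pi$. Then $|\Delta\pi|^2\le C\omega(\delta)\rho|\Delta\pi|$, which is the second estimate.

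Finally, Eqs. (2) and (7) give

$$\frac{\mathrm d}{\mathrm dt}\Delta\lambda=-f_x^{\mathrm T}\Delta\lambda-R_1,\qquad \Delta\lambda(\tilde t_f)=R_3+g_x^{\mathrm T}\Delta\pi.$$

By Lemma 1 and Eq. (13), $\|\Delta\lambda\|_\infty\le C(\omega(\delta)+|\Delta\pi|)$, which gives the third estimate. ■

**Remark 2**: Theorem 1 and Eq. (10) give Theorem 4 of Ref. [1]. The multiplier is the same one. Indeed, the integration by parts above, performed with $(\tilde\lambda,\tilde\pi)$, makes the terms corresponding to $R_1$ and $R_3$ vanish. It turns Eq. (6) into conditions (48) and (49) of Ref. [1], or into its condition (71) for Form 2.

With locally Lipschitz derivatives, we also obtain the linear estimates (141), (151) and (160) of Ref. [1], with constants growing like $\sqrt\sigma$ in place of $\sigma$. Neither a bound on the multipliers nor a Lipschitz property of a projected functional is assumed.

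**Remark 3**: For a fixed terminal time, remove $t_f$ from $\theta$, put $\tau=0$, and drop $R_4$. The proof is otherwise unchanged.

**Remark 4**: Ref. [1] also assigns a multiplier to points $\theta$ that are not stationary, namely

$$\tilde\pi=-M^{-1}(G_\theta W^{-1}J_\theta^{\mathrm T}-K_gG),$$

where $K_g$ is a further gain. The proof covers this multiplier too, because it uses Eq. (6) in only one direction. Take the direction (9) with $b=\Delta\pi$. Then $(J_\theta+\tilde\pi^{\mathrm T}G_\theta)d=\Delta\pi^{\mathrm T}M^{-1}K_gG$, and so

$$|\Delta\pi|\le C\sqrt{\kappa\sigma}\,\omega(\delta)+\sigma|K_gG|.$$

Here $|G|\le C\delta$ by Eq. (12), and the bound $\|\Delta\lambda\|_\infty\le C(\omega(\delta)+|\Delta\pi|)$ is unchanged.

### *B. Refinement of the parameterization*

This subsection is not needed for Theorem 1. We first show that the uniform rank condition holds for the usual refinements. For an integrable $v$ and a number $\tau$, let $\hat D(v,\tau)$ be the second expression in Eq. (5), computed with Eq. (4) along the optimal solution. Control variations are continued by zero beyond their terminal times.

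**Proposition 1**: *Consider shooting solutions with $\delta\to0$. Suppose that there are $q$ variations $(v_i,\tau_i)$ for which the vectors $\hat D(v_i,\tau_i)$ are linearly independent. Suppose also that each parameterization has directions $d_1,\dots,d_q$ whose variations tend to the $(v_i,\tau_i)$ in $L^1\times\mathbb R$. Then, from some index on, Assumption 1 holds and $\rho$ is bounded.*

*Proof*. Let $\eta_i$ solve Eq. (4) for $d_i$, and let $\hat\eta_i$ solve it for $v_i$ along $\hat z$. Their difference $y$ satisfies $y(t_0)=0$ and

$$\dot y=f_x(\tilde z)y+\big(f_x(\tilde z)-f_x(\hat z)\big)\hat\eta_i+\big(f_u(\tilde z)u_\theta d_i-f_u(\hat z)v_i\big).$$

The state estimate and Eq. (12) do not use Assumption 1. Hence the last two terms tend to zero in $L^1$, and $y\to0$ uniformly by Lemma 1. The matrix $A=G_\theta[d_1\ \cdots\ d_q]$ therefore tends to the invertible matrix with columns $\hat D(v_i,\tau_i)$. From some index on, $d=[d_1\ \cdots\ d_q]A^{-1}b$ satisfies $G_\theta d=b$, and $N(d)$ is at most a fixed multiple of $|b|$. ■

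For instance, suppose that $\hat D$ is onto, which is the usual controllability condition. By density in $L^1$, Proposition 1 then applies to polynomials of degree tending to infinity. It also applies to step functions and piecewise linear functions, on meshes independent of $t_f$ whose width tends to zero.

We next recover Theorem 5 of Ref. [1] when the optimal control can be represented exactly.

**Theorem 2**: *Consider nested control families, indexed by $k$, and suppose that the family $k_u$ contains $(\hat u,\hat t_f)$. Suppose that each shooting solution is the unique global minimizer of its NLP and satisfies Assumption 1. Then $\tilde J$ is nonincreasing in $k$, and for $k\ge k_u$,*

$$(\tilde u,\tilde t_f,\tilde x,\tilde\pi,\tilde\lambda,\tilde J)=(\hat u,\hat t_f,\hat x,\hat\pi,\hat\lambda,\hat J).$$

*Proof*. Enlarging the feasible set cannot increase the minimum. For $k\ge k_u$, the pair $(\hat u,\hat t_f)$ is feasible for Problem 2 and optimal for Problem 1, so it is the unique minimizer of Problem 2. Apply Theorem 1 with $\delta=0$. ■

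## V. ILLUSTRATIVE EXAMPLES

Both examples use the scalar problem

$$\min\ \frac12\int_0^1u^2\,\mathrm dt,\qquad \dot x=u,\qquad x(0)=0,\qquad g=x(1)-1=0,$$

with fixed terminal time. Its solution is $\hat u=1$, with $\hat\lambda=\hat\pi=-1$. The first example shows that the rank condition must be uniform.

**Example 1**: Let $w=\sqrt3\,(2t-1)$, so that $\int_0^1w\,\mathrm dt=0$ and $\int_0^1w^2\,\mathrm dt=1$. For $\varepsilon>0$, take

$$u(t;p)=1+\varepsilon w+p\,(w+\varepsilon).$$

Then $G=\varepsilon p$, so $\tilde p=0$ and $\tilde u=1+\varepsilon w$. At this point

$$G_p=\varepsilon,\qquad J_p=\int_0^1(1+\varepsilon w)(w+\varepsilon)\,\mathrm dt=2\varepsilon.$$

Equations (6) and (7) give $\tilde\lambda=\tilde\pi=-2$ for every $\varepsilon$.

As $\varepsilon\to0$, the control error $\delta=\sqrt3\,\varepsilon$ tends to zero, each NLP has full rank, and the multipliers are bounded. Nevertheless, the costate error stays equal to $1$. Here $\rho=\varepsilon^{-1}\int_0^1|w+\varepsilon|\,\mathrm dt$, so $\rho\delta\to3/2$. Thus the factor $\rho$ in Eq. (11) cannot be replaced by one of smaller order. The same example works with a free terminal time if $t_f-1=0$ is added to the terminal constraints.

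The second example shows that exact representation in Theorem 2 cannot simply be replaced by uniform approximation.

**Example 2**: Let $h_j$ equal $1$ on the first half of $[2^{-j},2^{1-j})$, $-1$ on the second half, and $0$ elsewhere. For $k\ge2$, take the nested linear families

$$u(t;p)=\sum_{j=1}^kp_j\,(1+h_j(t)).$$

The constraint is $\sum_jp_j=1$. On the feasible set,

$$u=1+\sum_{j=1}^kp_jh_j,\qquad J=\frac12+\frac12\sum_{j=1}^k2^{-j}p_j^2.$$

The feasible choice $p_j=1/k$ lies at uniform distance $1/k$ from $\hat u$, so the families approximate $\hat u$ arbitrarily well. However, the unique minimizer is $\tilde p_j=2^j/(2^{k+1}-2)$, and

$$\|\tilde u-\hat u\|_\infty=\tilde p_k>\frac12$$

for all $k$. Uniform convergence of the controls, which is a hypothesis of Theorem 1 and of Theorem 4 in Ref. [1], therefore does not follow from nesting, approximation and uniqueness alone.

## VI. CONCLUSION

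The costate convergence theorem for direct shooting follows from the identity (14) and the Gronwall-Bellman inequality. The parameterization enters the constants only through $\rho$. If $\rho$ stays bounded, uniform convergence of the control and convergence of the terminal time imply convergence of the state, the cost, the multiplier and the costate. The error bounds are linear when the data have locally Lipschitz derivatives. The bound on $\rho$ follows from controllability for the usual refinements, and it cannot be omitted in general. As in Ref. [1], path constraints and integration errors are not treated.
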